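# Optimal Exponential Bias Correction of Cross-Validation for Bounded Discrepancies and Unknown Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cross-validation (CV) criterion is unbiased for the risk at sample size $n-1$ rather than $n$, and its known higher-order corrections rely on an asymptotic expansion of the risk. We show that no expansion is needed. For i.i.d. observations having a density, and a discrepancy with values in $[0,1]$, we construct a criterion whose bias is at most $2^{-n+o(n)}$ for every density and every measurable estimator. Its variance is at most $e^{o(n)}$, and the $o(n)$ terms depend on the density but not on the estimator. No criterion can improve the base 2, even for a sample mean with an infinitely differentiable discrepancy. A shorter iteration has a bias smaller than every power of $1/n$ and is first-order equivalent to CV for estimators with uniform stability $O(1/n)$. Finally, over any convex $L_1$-compact class of densities, the minimax bias for the worst estimator and discrepancy is $\{L/8+o(1)\}^n$, where $L$ is the largest $L_1$-perimeter of an ellipse contained in the class.

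*AMS 2020 subject classifications*: Primary 62G09; Secondary 62C20, 41A10.
*Key words*: Bias correction, Bootstrap iteration, Cross-validation, Minimax bias, Model selection, Pólya urn, Polynomial approximation.

## 1. Introduction

Suppose that $y_1,\ldots,y_n$ are drawn independently from an unknown density $\varphi$ on $\mathbb R^p$. Write $\hat\theta_j$ for an estimator computed from $j$ observations, and let $\gamma(y|\theta)$ measure the discrepancy between a fitted model and a new observation $y$. The risk is
$$R_j=E_\varphi[\gamma(y|\hat\theta_j)].\tag{1.1}$$
A model selection criterion should estimate $R_n$. The CV criterion of Stone (1974) has expectation $R_{n-1}$.

Yanagihara and Fujisawa (2008) combined the leave-$j$-out criteria, $j\le k$, into a criterion $\mathrm{CCV}_k$ with bias $O(n^{-2k})$. They assumed that $R_{n-1}-R_n$ has an expansion in powers of $1/n$, related their coefficients to the bootstrap iteration (Efron, 1983; Hall & Martin, 1988), and left the choice of $k$ open. Their work raises two questions: how far can iteration reduce the bias, and is regularity of the estimator needed? The bias cannot be zero in general, because $R_n$ has degree $n+1$ in $\varphi$, whereas the expectation of a statistic has degree at most $n$ (Halmos, 1946). Regularity does matter for $\mathrm{CCV}_k$, as the majority vote shows (Section 3).

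We answer both questions for bounded discrepancies. Our criterion adds one synthetic observation to the sample, and then repeatedly replaces one observation by a draw from a histogram of the others. Its bias is at most $2^{-n+o(n)}$ for every density. The estimator may be discontinuous, may include variable selection and tuning, and may change arbitrarily with $n$. The exponent is optimal even for an estimator whose risk has an expansion of every order. We also find the optimal exponent when the density is known to lie in a given compact convex class.

Several earlier results are close to ours. Iterated bootstrap corrections of functionals were analyzed by Jiao and Han (2020) and Koltchinskii (2022). Dhaene and Weidner (2023) iterated a posterior-predictive correction in parametric panel models. Sample amplification (Axelrod *et al.*, 2020, 2024) imitates a larger sample, with polynomially small total variation error, in structured families. Feldman *et al.* (2026) used it to estimate the conditional risk of arbitrary rules for discrete and Gaussian data. On a two-point sample space, exponential bounds of our type follow from Chebyshev approximation; see Bogdanov *et al.* (2019) and Williamson (2022). We know of no earlier exponential bound for arbitrary densities and estimators. Our results concern bias, and so do not conflict with the limits on the power of assumption-free tests of $R_n$ (Luo & Barber, 2024).

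In Section 2, we define the criteria and state the upper and lower bounds. Section 3 gives exact numerical comparisons, and Section 4 discusses the scope of the results. The proofs are collected in the Appendix.

## 2. Exponentially Bias-Corrected CV

### 2.1. Preliminary

ASSUMPTION: The observations are i.i.d. with a density $\varphi$ relative to a known $\sigma$-finite Borel measure $dy$ on $\mathbb R^p$. The estimators and $\gamma$ are measurable, and $0\le\gamma\le1$.

The measure $dy$ may have discrete coordinates, such as class labels. We take the estimators to be symmetric in the observations. Order-dependent or randomized estimators are covered by averaging the discrepancy over orders and seeds.

Put $m=n+1$. For any $m$ points, define the symmetric function
$$h(y_1,\ldots,y_m)=\frac1m\sum_i\gamma(y_i|\hat\theta_{[-i]})-\frac1{mn}\sum_{i\ne j}\gamma(y_i|\hat\theta_{[-i,-j]}),\tag{2.1}$$
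where the subscripts indicate deleted points. Then $E_\varphi[h]=R_n-R_{n-1}$, so that $\mathrm{CV}+h$ would be unbiased if $y_m$ were available. Let $\beta=\sup|h|\le1$. If deleting one training point changes every discrepancy by $O(1/n)$, which is uniform stability, then $\beta=O(1/n)$.

Fix a strictly positive density $q_0$ and nested finite partitions that generate the Borel sets. At sample size $n$, we use a partition $A_1,\ldots,A_d$ from this sequence. The level of the partition tends to infinity so slowly that
$$d=o(n/\log n).\tag{2.2}$$
Null cells are discarded. Let $q_c$ be the normalized restriction of $q_0$ to $A_c$. For a vector $\pi$, put $q_\pi=\sum_c\pi_cq_c$. For an integrable function $f$, put $\bar f=\sum_c(\int_{A_c}f)q_c$. The martingale convergence theorem gives
$$\|\varphi-\bar\varphi\|_1\to0\tag{2.3}$$
for every density. Since $f\mapsto\bar f$ is a contraction, the convergence is uniform on $L_1$-compact sets.

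### 2.2. Basic Concept of the Correction

Let $1\le k\le n$, and let $\hat\varphi$ be a density estimate computed from $y_k,\ldots,y_n$. Write $\hat G_i$ for integration of the $i$th argument against $\hat\varphi$. The observable quantity $\hat G_mh$ estimates $E_\varphi[h]$ with a bias that is linear in $\varphi-\hat\varphi$. We can estimate this bias by replacing another argument, and continue in the same way. This leads to the synthetic CV criterion
$$\mathrm{SCV}_k=\mathrm{CV}+\sum_{j=0}^{k-1}(I-\hat G_1)\cdots(I-\hat G_j)\hat G_mh,\tag{2.4}$$
evaluated at $y_1,\ldots,y_n$. This is an expansion around a pilot estimate, as in the theory of higher-order influence functions (Robins *et al.*, 2008). It needs no derivative of the estimator, because the risk is a polynomial in $\varphi$.

THEOREM 2.1: *Under the Assumption, let $\delta=(E_\varphi\|\hat\varphi-\varphi\|_1^{2k})^{1/(2k)}$. Then*
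$$|E_\varphi[\mathrm{SCV}_k]-R_n|\le\beta\delta^k,\qquad
\{E_\varphi[(\mathrm{SCV}_k-\mathrm{CV})^2]\}^{1/2}\le\beta k(1+\delta)^k .$$
*If $\hat\varphi=q_{\hat\pi}$, where $\hat\pi$ contains the empirical cell frequencies, and $k=o(n)$, then $\delta\to0$ for every density, uniformly on $L_1$-compact sets.*

With this histogram and $k=\lceil\log n\rceil$, the bias is $O(n^{-A})$ for every $A$, and the correction has root mean square at most $\beta n^{o(1)}$. If $\beta=O(1/n)$, then $\mathrm{SCV}_k-\mathrm{CV}=o_p(n^{-1/2})$.

### 2.3. General Formula

To reach the optimal exponent, we let every observation serve both in the density estimate and in the correction. Given $m$ points, let $n_c^{[-i]}$ count those in $A_c$ other than $y_i$. Define
$$(K_ig)(y_1,\ldots,y_m)=\sum_{c=1}^d\frac{n_c^{[-i]}+1}{n+d}\int g(y_1,\ldots,y_{i-1},z,y_{i+1},\ldots,y_m)\,q_c(z)\,dz,$$
and let $T=m^{-1}\sum_iK_i$. Thus $T$ replaces a randomly chosen point by a draw from a histogram of the others. Note that $K_mg$ depends only on $y_1,\ldots,y_n$.

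DEFINITION: The $k$th iterated CV criterion is
$$\mathrm{ICV}_k=\mathrm{CV}+\sum_{j=1}^k(-1)^{j+1}\binom kj(K_mT^{j-1}h)(y_1,\ldots,y_n).\tag{2.5}$$

The coefficients are those of the bootstrap iteration, but each step resamples only one point.

THEOREM 2.2: *Under the Assumption, suppose that $\|\varphi-\bar\varphi\|_1\le\varepsilon\le1/4$ and $k\ge m^2$. Then*
$$|E_\varphi[\mathrm{ICV}_k]-R_n|\le\beta(4m)^d\left(\tfrac12+3\sqrt\varepsilon\right)^m,\tag{2.6}$$
$$\{E_\varphi[(\mathrm{ICV}_k-\mathrm{CV})^2]\}^{1/2}\le\beta k(m+1)^{d/2}(1+3\sqrt\varepsilon)^m.\tag{2.7}$$
*In particular, for every density, $\mathrm{ICV}_{m^2}$ has absolute bias at most $2^{-n+o(n)}$ and variance at most $e^{o(n)}$. These bounds are uniform over estimators, discrepancies and $L_1$-compact sets of densities.*

Such small biases matter when one procedure is to be selected for many data sets, because averaging reduces the variance but not the bias.

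COROLLARY 2.1: *Let $\mathcal P$ be an $L_1$-compact set of densities. Suppose that we have $M$ independent samples of size $n$, from possibly different members of $\mathcal P$, and a fixed number of candidate procedures satisfying the Assumption. There is a selection rule, depending on $\mathcal P$, with the following property. As $n,M\to\infty$, the average risk of the selected procedure exceeds that of the best candidate by at most $M^{-1/2+o(1)}+2^{-n+o(n)}$ in expectation.*

### 2.4. Limit of Bias Correction

In this subsection, a criterion is any statistic $C_n(y_1,\ldots,y_n)$ that is integrable under the densities considered. It may be tailored to the estimator and the discrepancy.

For $0\le t\le1$, let $\varphi_t$ be the Lebesgue density equal to $t$ on $(1,2)$ and to $1-t$ on $(-2,-1)$. Consider two procedures.

(a) *Majority vote*: $\hat\theta=\mathrm{sign}(\sum_i\mathrm{sign}\,y_i)$ and $\gamma(y|\theta)=(1-\theta\,\mathrm{sign}\,y)/2$, where $\mathrm{sign}\,0=0$.

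(b) *Sample mean*: $\hat\theta$ is the mean of the $z(y_i)$, and $\gamma(y|\theta)=z(y)g(\theta)$. Here $z:\mathbb R\to[0,1]$ is $C^\infty$, equals 1 on $(1,2)$ and vanishes on $(-2,-1)$, and
$$g(\theta)=\frac12+\sum_{r\ge1}e^{-2^r}\cos(4^r\pi\theta).$$

In (b), the discrepancy is $C^\infty$, and Taylor's formula gives an expansion of the risk to every order in $1/n$.

THEOREM 2.3: *For either procedure and any sequence of criteria $C_n$,*
$$\limsup_{n\to\infty}|E_{\varphi_t}[C_n]-R_n|^{1/n}\ge\tfrac12$$
*for all $t$ in a set of positive Lebesgue measure.*

Thus infinite differentiability does not in general permit a better exponent. Knowledge of the density can do so. For a class $\mathcal P$, define
$$b_n(\mathcal P)=\sup_{\hat\theta,\ 0\le\gamma\le1}\ \inf_{C_n}\ \sup_{\varphi\in\mathcal P}|E_\varphi[C_n]-R_n|.$$
An ellipse in $\mathcal P$ is a curve $t\mapsto a+2\,\mathrm{Re}(e^{it}v)$ lying in $\mathcal P$, where $a$ is a real and $v$ a complex integrable function. Segments are included. The $L_1$-perimeter of the ellipse is $8\|v\|_1$. Put
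$$\kappa(\mathcal P)=\sup\{\|v\|_1:\ \text{for some }a,\ a+2\,\mathrm{Re}(e^{it}v)\in\mathcal P\text{ for all }t\}.\tag{2.8}$$

THEOREM 2.4: *For every nonempty convex $L_1$-compact class $\mathcal P$ of densities,*
$$\lim_{n\to\infty}b_n(\mathcal P)^{1/n}=\kappa(\mathcal P).$$

In finite dimensions, inscribed ellipses govern the extremal function of a convex body (Burns, Levenberg & Ma'u, 2005), which in turn governs Chebyshev approximation (Bloom, 1998). These results suggested (2.8). Our proof instead reduces the problem to the bound (2.6).

Nonnegativity forces $2|v|\le a$, so that $\kappa(\mathcal P)\le1/2$. As an example, consider the densities on the circle $\mathbb R/\mathbb Z$ with Lipschitz constant at most $\Lambda$. Every ellipse has $\int v=0$ and $|v'|\le\Lambda/2$, so Wirtinger's inequality gives $\|v\|_1\le\Lambda/(4\pi)$. Taking $a=1$ and $v(y)=ce^{2\pi iy}$ shows that
$$\kappa=\min\{\Lambda/(4\pi),\,1/2\}.$$

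The bounds cannot be uniform over all densities. To see this by a standard interpolation example, identify the points of $\mathbb F^2$, for a large finite field $\mathbb F$, with disjoint unit intervals. Let $\varphi$ be uniform on the graph of $bu^n+f(u)$, where $b\in\{0,1\}$ and $f$ is a uniformly random polynomial of degree less than $n$. After averaging over $f$, the law of $n$ observations does not depend on $b$. Yet interpolation by a polynomial of degree less than $n$ has misclassification risk within $m^2/|\mathbb F|$ of $b$. Hence $b_n=1/2$ for the class of all Lebesgue densities.

## 3. Numerical Studies

For the majority vote under $\varphi_t$, the biases can be calculated exactly. Let $n=2r+1$. A tie incurs discrepancy $1/2$, and therefore
$$R_{2r}=R_{2r-1},\qquad R_{2r}-R_{2r+1}=\tfrac12(2t-1)^2\binom{2r}r\{t(1-t)\}^r.\tag{3.1}$$
The second quantity is the bias of CV. Its maximum, attained at $(2t-1)^2=1/(r+1)$, is of order $n^{-3/2}$. By Theorem 2.2 of Yanagihara and Fujisawa (2008), the bias of $\mathrm{CCV}_k$ is
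$$\sum_{j=0}^{k-1}(-1)^j\binom{k-1}j\left(1-\frac jn\right)^k(R_{n-j-1}-R_{n-j}).$$
By (3.1), the terms with odd $j$ vanish and the others are nonnegative. Thus no $\mathrm{CCV}_k$ has a smaller bias than CV in this example.

We also have $R_n=t+(1-2t)Q(t)$, where $Q(t)=P\{\mathrm{Bin}(n,t)>r\}$ and $Q'(t)=n\binom{2r}r\{t(1-t)\}^r$. Hence the coefficient of $t^{n+1}$ in $R_n$ has absolute value
$$c_n=2\binom{2r}r.\tag{3.2}$$
The expectations of criteria are exactly the polynomials in $t$ of degree at most $n$. By Chebyshev's theorem, the smallest possible maximal bias is $c_n2^{-2n-1}$.

Now use the two half-lines as cells. By the proof of Lemma A.2, the bias of $\mathrm{ICV}_k$ converges, as $k\to\infty$, to a polynomial orthogonal on $[0,1]$ to all polynomials of degree at most $n$. It is therefore a multiple of a Legendre polynomial, with maximum modulus $c_n/\binom{2n+2}{n+1}$. Table 1 evaluates these formulas.

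Table 1. Maximal absolute bias over $0\le t\le1$

| $n$ | CV (lower bound for every $\mathrm{CCV}_k$) | $\mathrm{ICV}_k$, $k\to\infty$ | Best possible |
|---|---|---|---|
| 11 | $8.2\times10^{-3}$ | $1.9\times10^{-4}$ | $6.0\times10^{-5}$ |
| 21 | $3.1\times10^{-3}$ | $1.8\times10^{-7}$ | $4.2\times10^{-8}$ |
| 41 | $1.1\times10^{-3}$ | $1.6\times10^{-13}$ | $2.9\times10^{-14}$ |

## 4. Conclusion and Discussion

For a bounded discrepancy, the existence of a density is enough to reduce the bias of CV to $2^{-n+o(n)}$ for every estimator. This exponent is the limit of bias correction, and Theorem 2.4 shows exactly how it changes under a compact convex restriction on the density.

The proof applies to any bounded symmetric function of $n+1$ observations. It therefore also has a consequence for empirical Bayes prediction. If two priors on a fixed $L_1$-compact class give the same law to $n$ observations, then their laws for $n+1$ observations differ by at most $2^{-n+o(n)}$ in total variation.

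For a single data set, we recommend $\mathrm{SCV}_k$ with small $k$, because (2.7) permits a large variance. Monte Carlo evaluation of the integrals leaves the biases unchanged, but our variance bounds assume exact integration. The convergence in (2.3) can be slow when $p$ is large, and an unbounded discrepancy, such as the Kullback–Leibler type, must first be truncated. We have not determined the smallest bias attainable with bounded variance.

## Appendix

### A.1. Proof of Theorem 2.1

Condition on $y_k,\ldots,y_n$, and put $\Delta=\varphi-\hat\varphi$. By symmetry, the $j$th term of the sum in (2.4) has conditional expectation
$$\int h\,\Delta^{\otimes j}\otimes\varphi^{\otimes(k-1-j)}\otimes\hat\varphi
=\int h\,\Delta^{\otimes j}\otimes\varphi^{\otimes(k-j)}-\int h\,\Delta^{\otimes(j+1)}\otimes\varphi^{\otimes(k-j-1)},$$
where the integrals run over the arguments $1,\ldots,k-1,m$. The sum telescopes, so the bias is $-E_\varphi\int h\,\Delta^{\otimes k}$. This gives the first bound.

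Let $G_i$ integrate the $i$th argument against $\varphi$, and expand each $I-\hat G_i$ as $(I-G_i)+(G_i-\hat G_i)$. Operators on different arguments commute. Each $G_i-\hat G_i$ multiplies the supremum norm by at most $\|\Delta\|_1$, and each $I-G_i$ is a contraction in $L_2(\varphi)$. Thus the $j$th term has conditional $L_2$ norm at most $\beta(1+\|\Delta\|_1)^j$. Minkowski's inequality gives the second bound.

Finally, Hoeffding's inequality and a union bound over sets of cells give $P(\|\hat\pi-\pi\|_1>t)\le2^de^{-(m-k)t^2/2}$, where $\pi$ contains the true cell probabilities. Hence
$$\delta\le\|\varphi-\bar\varphi\|_1+t+2\{2^de^{-(m-k)t^2/2}\}^{1/(2k)}.$$
Let $n\to\infty$ and then $t\to0$. □

### A.2. Proof of Theorem 2.2

We begin with three lemmas. Let $E_i$ average the $i$th argument over its own cell $A_c$ with density $q_c$. For $S\subset\{1,\ldots,m\}$, put
$$s=|S|,\qquad l=m-s,\qquad D_S=\prod_{i\in S}(I-E_i),\qquad T_S=\frac1m\sum_{i\notin S}K_i.$$

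LEMMA A.1. *For every polynomial $f$, we have $D_Sf(T)=f(T_S)D_S=D_Sf(T_S)$.*

PROOF. Since $K_ig$ does not depend on $y_i$, we have $(I-E_i)K_i=0$. For $j\ne i$, the weights in $K_j$ depend on $y_i$ only through its cell, so that $E_iK_j=K_jE_i$. Therefore $D_ST=D_ST_S=T_SD_S$, and the claim follows by induction on the degree. □

Fix $y_S=(y_i)_{i\in S}$, with cell counts $\nu_c$. Let $w(\pi)\propto\prod_c\pi_c^{\nu_c}$ be the Dirichlet density relative to the uniform distribution on the simplex. Give the other $l$ points the law
$$\mu_S=\int q_\pi^{\otimes l}\,w(\pi)\,d\pi.$$
For $i\notin S$, the operator $K_i$ is conditional expectation under $\mu_S$ given all points but $y_i$. Hence $T_S$ is self-adjoint on $L_2(\mu_S)$, with spectrum in $[0,1]$.

Define $(Bg)(\pi)=\int g\,q_\pi^{\otimes l}$. This is a polynomial of degree at most $l$, and $B$ is a contraction from $L_2(\mu_S)$ to $L_2(w)$. The next lemma uses the polynomial eigenstructure of Pólya urn chains (see Khare & Zhou, 2009), which we rederive.

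LEMMA A.2. *If $k\ge m^2$, then*
$$\|B(I-T_S)^kg\|_{L_2(w)}\le(\sqrt{2m+1}+1)\,2^{-l}\|g\|_{L_2(\mu_S)}.$$

PROOF. The case $l=0$ is trivial. Otherwise, let $N_c$ be the cell counts of the $l$ free points. Let $\mathcal N_r$ be the space of polynomials in these counts of degree at most $r$, with $\mathcal N_{-1}=\{0\}$. The space $\mathcal N_l$ contains every function of the counts. The adjoint $B^*$ takes posterior expectations, so its range lies in $\mathcal N_l$, and $B$ vanishes on $\mathcal N_l^\perp$.

For cells $c_1,\ldots,c_r$, let $u$ count the ordered tuples of distinct free indices $(i_1,\ldots,i_r)$ with $y_{i_t}\in A_{c_t}$ for all $t$. Such functions span $\mathcal N_r$ modulo $\mathcal N_{r-1}$.

Apply $\sum_{i\notin S}K_i$ to the indicator of one tuple. Each of the $l-r$ indices outside the tuple leaves it unchanged. The index $i_t$ replaces the $t$th factor by a constant plus $(n+d)^{-1}\sum_{i'}1\{y_{i'}\in A_{c_t}\}$, where $i'$ runs over the free indices outside the tuple. On summing over tuples, each tuple containing $i'$ in place of $i_t$ arises $l-r$ times. Thus
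$$T_Su\equiv\frac{l-r}m\left(1+\frac r{n+d}\right)u\pmod{\mathcal N_{r-1}}.$$
By self-adjointness, $T_S$ preserves $\mathcal N_l^\perp$, vanishes on $\mathcal N_l\ominus\mathcal N_{l-1}$, and has eigenvalues at least $1/m$ on $\mathcal N_{l-1}$. On the last space, $(I-T_S)^k$ has norm at most $e^{-m}\le2^{-l}$.

For $r=l$, we have $Bu=l!\prod_t\pi_{c_t}$. The moments of the Dirichlet posterior then give $B^*Bu\equiv\lambda u\pmod{\mathcal N_{l-1}}$, where
$$\lambda=\frac{l!}{(m+d)\cdots(m+d+l-1)}\le\binom{2l}l^{-1}\le(2l+1)4^{-l}.$$
Consequently, $\|Bg\|^2=\lambda\|g\|^2$ on $\mathcal N_l\ominus\mathcal N_{l-1}$. Adding the bounds for the components of $g$ proves the lemma.

The same moment formula shows that $B^*$ maps polynomials of degree less than $l$ into $\mathcal N_{l-1}$. Thus $\lim_kB(I-T_S)^kg$ is orthogonal to these polynomials, as used in Section 3. □

We use three classical inequalities for a real polynomial $U$ of degree at most $r$ (see Borwein & Erdélyi, 1995).

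- Markov: $\max_{[0,1]}|U'|\le2r^2\max_{[0,1]}|U|$.
- Chebyshev: $|U(0)|\le\{(1+\sqrt t)/(1-\sqrt t)\}^r\max_{[t,1]}|U|$ for $0<t<1$.
- Remez: $\max_{[0,1]}|U|\le(4/|G|)^r\sup_G|U|$ for $G\subset[0,1]$ of measure $|G|>0$.

LEMMA A.3. *If $F$ is a real polynomial of degree at most $l$ on the simplex and $0<t<1$, then*
$$\max|F|\le\sqrt2\,(4m)^{d-1}\,t^{-s/2}\left(\frac{1+\sqrt t}{1-\sqrt t}\right)^l\|F\|_{L_2(w)}.$$

PROOF. The nonnegative polynomial $U=F^2w$ has degree at most $2m$. Shrink the simplex toward a maximizer of $U$ by the factor $(4m)^{-2}$. By Markov's inequality along segments, $U\ge\frac12\max U$ on the shrunken simplex. Hence
$$\max F^2w\le2(4m)^{2(d-1)}\|F\|^2_{L_2(w)}.$$
Let $\pi^*$ maximize $w$, so that $w(\pi^*)\ge1$. For any $\pi$ and $t\le\tau\le1$, we have $w((1-\tau)\pi+\tau\pi^*)\ge\tau^sw(\pi^*)\ge t^s$. This bounds $|F|$ on the part $t\le\tau\le1$ of the segment. Chebyshev's inequality extends the bound to $\tau=0$. □

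PROPOSITION A.1. *Let $m\ge1$, and let $h$ be any real measurable function of $m$ points with $|h|\le\beta$. If $k\ge m^2$ and $\|\varphi-\bar\varphi\|_1\le\varepsilon\le1/4$, then*
$$|E_\varphi[(I-T)^kh]|\le\beta(4m)^d(\tfrac12+3\sqrt\varepsilon)^m.$$

PROOF. We may assume that $\varepsilon>0$. Expand $\varphi^{\otimes m}$ by writing $\varphi=\bar\varphi+(\varphi-\bar\varphi)$. Since $\varphi-\bar\varphi$ integrates to zero on every cell, an integral against $(\varphi-\bar\varphi)^{\otimes S}$ is unchanged when $D_S$ is applied to the integrand. Lemma A.1 therefore gives
$$E_\varphi[(I-T)^kh]=\sum_S\int\{B(I-T_S)^kh(y_S,\cdot)\}(\pi)\ (\varphi-\bar\varphi)^{\otimes S}(y_S)\,dy_S,$$
where $\bar\varphi=q_\pi$. Apply Lemmas A.2 and A.3 with $t=\varepsilon$, and note that $\sqrt2(\sqrt{2m+1}+1)\le4m$. The absolute value of the sum is at most
$$\beta(4m)^d\sum_{s=0}^m\binom ms\varepsilon^{s/2}\left\{\frac{1+\sqrt\varepsilon}{2(1-\sqrt\varepsilon)}\right\}^{m-s}\le\beta(4m)^d(\tfrac12+3\sqrt\varepsilon)^m.\qquad\square$$

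PROOF OF THEOREM 2.2. Put $f(x)=\sum_{j<k}(1-x)^j$. Then $g=\mathrm{ICV}_k-\mathrm{CV}$ equals $K_mf(T)h$. Since $f(T)h$ is symmetric,
$$E_\varphi[g]=E_\varphi[Tf(T)h]=E_\varphi[h]-E_\varphi[(I-T)^kh].$$
Thus (2.6) follows from Proposition A.1.

For (2.7), note that $D_Sg=0$ if $m\in S$, and that $D_Sg=K_mf(T_S)D_Sh$ otherwise. Since $0\le f\le k$ on $[0,1]$, we have, for every $y_S$,
$$\|D_Sg(y_S,\cdot)\|_{L_2(\mu_S)}\le k2^s\beta.\tag{A.1}$$
Under $\mu_S$, a sequence of cells with counts $N_c$ has probability at least $\prod_cN_c!/\{(s+d)\cdots(m+d-1)\}$. Also, $\prod_c\pi_c^{N_c}\le\prod_cN_c!/l!$ for every $\pi$ in the simplex. Hence
$$q_\pi^{\otimes l}\le\binom{m+d-1}l\mu_S\le(m+1)^{d}\binom ms\mu_S.\tag{A.2}$$

Put $\rho=(\varphi-\bar\varphi)_+$, so that $\int2\rho\le\varepsilon$. For a function $u$ of one argument, let $Eu$ denote its average within cells. The inequalities $\varphi\le\bar\varphi+\rho$ and $u^2\le2(Eu)^2+2(u-Eu)^2$, together with Jensen's inequality, give
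$$\int u^2\varphi\le\int u^2(\bar\varphi+2\bar\rho)+\int(u-Eu)^2\,2\rho.$$
Applying this to each argument in turn, we obtain
$$E_\varphi[g^2]\le\sum_S\int(D_Sg)^2\,(2\rho)^{\otimes S}\otimes(\bar\varphi+2\bar\rho)^{\otimes S^c}.$$
The function $\bar\varphi+2\bar\rho$ is at most $(1+\varepsilon)q_\pi$ for some $\pi$ in the simplex. Therefore (A.1) and (A.2) yield
$$E_\varphi[g^2]\le k^2\beta^2(m+1)^d\sum_s\binom ms^2(4\varepsilon)^s(1+\varepsilon)^{m-s}
\le k^2\beta^2(m+1)^d(2\sqrt\varepsilon+\sqrt{1+\varepsilon})^{2m}.$$
This proves (2.7). The last assertions follow from (2.2) and (2.3). □

PROOF OF COROLLARY 2.1. Put $\varepsilon=\sup_{\mathcal P}\|\varphi-\bar\varphi\|_1$ and $\eta=(\sqrt\varepsilon+d\log n/n)^{1/2}$, so that $\eta\to0$.

If $\log M\le n\eta$, use $\mathrm{SCV}_k$ with the histogram and $k=\lceil\log M\rceil$. By Theorem 2.1, its bias is eventually at most $1/M$, and its standard deviation is at most $M^{o(1)}$. Otherwise, use $\mathrm{ICV}_{m^2}$. Its bias is at most $2^{-n+o(n)}$, and its standard deviation is at most $e^{O(n\eta^2)}=M^{o(1)}$.

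Select the candidate with the smallest average criterion. Its excess risk is at most twice the sum of the absolute errors of these averages. Averaging divides the bound on the standard deviation by $\sqrt M$, which completes the proof. □

### A.3. Proof of Theorem 2.3

The bias $U_n(t)=E_{\varphi_t}[C_n]-R_n$ is a polynomial of degree at most $n+1$. Its coefficient of $t^{n+1}$ comes entirely from $R_n$. In case (a), this coefficient has modulus $2^{n-o(n)}$ for odd $n$, by (3.2).

In case (b), the coefficient in $R_n$ is $\sum_j(-1)^{n-j}\binom njg(j/n)$. Take $n=4^r$. The $r$th cosine in $g$ contributes $2^ne^{-\sqrt n}$. The later cosines are constant on the grid $\{j/n\}$ and contribute zero. The earlier ones contribute $O(1)$ in total, because $|e^{ix}-1|\le1$ for $|x|\le\pi/4$. So the modulus is again $2^{n-o(n)}$. In what follows, $n$ runs through the relevant subsequence.

Let $\alpha$ be the arcsine law on $[0,1]$. It satisfies $\int\log|t-z|\,d\alpha(t)\ge-\log4$ for every complex $z$ (Ransford, 1995). Factoring $U_n$ gives
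$$\int n^{-1}\log|U_n|\,d\alpha\ge-\log2-o(1).\tag{A.3}$$
Suppose that $\limsup|U_n(t)|^{1/n}<1/2$ for almost every $t$. Then $|U_n|\le1$ on a fixed set of positive measure for all large $n$. By Remez's inequality, the functions $n^{-1}\log|U_n|$ are uniformly bounded above. The reverse Fatou lemma and (A.3) now give $\int\limsup n^{-1}\log|U_n|\,d\alpha\ge-\log2$, which is a contradiction. □

### A.4. Proof of Theorem 2.4

We first treat polytopes. Identify a vector $\pi$ in the affine space $\{\sum_c\pi_c=1\}$ with $q_\pi$, allowing negative coordinates. The $L_1$ norm then becomes the $\ell_1$ norm, and (2.8) defines $\kappa$ for subsets of this space.

LEMMA A.4. *Let $W$ be a polytope with nonempty interior and $J$ facets in this affine space, where $d\ge2$. For each multi-index $\alpha$ with $|\alpha|=l\ge1$, there is a real polynomial $r_\alpha$ of degree less than $l$ such that*
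$$\left|\binom l\alpha\pi^\alpha-r_\alpha(\pi)\right|\le2(4l)^J\kappa(W)^l\qquad(\pi\in W).$$

PROOF. Write $W=\{\ell_j\ge0,\ j\le J\}$, where $\ell_j$ is affine with linear part $\ell_j^0$. An ellipse with parameters $(a,v)$ lies in $W$ if and only if $\ell_j(a)\ge2|\ell_j^0(v)|$ for all $j$.

Fix $\xi\in\mathbb C^d$ with all $|\xi_c|=1$. Maximize $\mathrm{Re}(\xi\cdot v)$ under these constraints, and call the maximum $\kappa_\xi$. Then $0\le\kappa_\xi\le\kappa(W)$. This second-order cone program is bounded and strictly feasible. Hence its dual has the same value and attains it (Ben-Tal & Nemirovski, 2001). That is, there are $\lambda_j\ge0$ and complex $\omega_j$ with $|\omega_j|\le1$ such that
$$\sum_j\lambda_j\ell_j\equiv\kappa_\xi,\qquad
\xi\cdot v=2\sum_j\lambda_j\omega_j\ell_j^0(v)\quad\text{whenever }\sum_cv_c=0.$$

If $\kappa_\xi=0$, then $\xi\cdot\pi$ is constant. Otherwise, $\tau_j=\lambda_j\ell_j(\pi)/\kappa_\xi$ defines an affine map of $W$ into a simplex, and
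$$(\xi\cdot\pi)^l=(2\kappa_\xi)^l\Bigl(\sum_j\omega_j\tau_j\Bigr)^l+\text{a polynomial of degree less than }l.$$
Now $(\sum_j\omega_j\tau_j)^l$ is the expectation of $h_0=\prod_{i\le l}\omega_{Y_i}$, where the $Y_i$ are i.i.d. with law $\tau$ on $J$ points. Apply Proposition A.1 to the real and imaginary parts of $h_0$, with singleton cells, $\varepsilon=0$ and $l$ in place of $m$. The function $h_0-(I-T)^kh_0$ is a sum of functions that each omit one argument, so its expectation has degree less than $l$ in $\tau$. Thus, for every $\xi$, the function $(\xi\cdot\pi)^l$ lies within $2(4l)^J\kappa(W)^l$ of the polynomials of degree less than $l$, in the supremum norm on $W$.

Finally, $\binom l\alpha\pi^\alpha$ is the average of $\bar\xi^\alpha(\xi\cdot\pi)^l$ over the torus. Distance to a subspace is a seminorm, so the same bound holds for this average. Taking real parts completes the proof. □

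PROOF OF THEOREM 2.4. *Upper bound.* The case of a singleton $\mathcal P$ is trivial, so we may assume that the partitions eventually have at least two cells. Fix the $j$th partition, independently of $n$, and put $\varepsilon_j=\sup_{\mathcal P}\|\varphi-\bar\varphi\|_1$. The set $\{\bar\varphi:\varphi\in\mathcal P\}$ is compact and convex. Choose a polytope $W_j$ with nonempty interior that contains this set and lies in its $1/j$-neighborhood.

Expanding $\varphi=q_\pi+(\varphi-\bar\varphi)$ gives
$$E_\varphi[h]=\sum_{s=0}^m\binom ms\sum_{|\alpha|=m-s}\binom{m-s}\alpha\pi^\alpha H_\alpha(\varphi),\qquad
H_\alpha(\varphi)=\int h\,(\varphi-\bar\varphi)^{\otimes s}\otimes\bigotimes_cq_c^{\otimes\alpha_c}.$$
Here $|H_\alpha|\le\varepsilon_j^s$. Moreover, $H_\alpha$ is the expectation of a bounded function of $s$ observations, because $\int u(\varphi-\bar\varphi)=\int(u-Eu)\varphi$.

Replace $\binom{m-s}\alpha\pi^\alpha$ by $r_\alpha(\pi)$ from Lemma A.4, with $r_0=0$. Every resulting term is the expectation of a bounded function of at most $s+(m-s-1)=n$ observations. Adding these functions to CV gives a criterion. Since there are at most $(m+1)^d$ multi-indices for each $s$, we obtain
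$$b_n(\mathcal P)\le2(m+1)^d(4m)^J\{\kappa(W_j)+\varepsilon_j\}^m.$$
The numbers $d$ and $J$ depend only on $j$. Hence $\limsup_nb_n(\mathcal P)^{1/n}\le\kappa(W_j)+\varepsilon_j$.

It remains to show that $\limsup_j\kappa(W_j)\le\kappa(\mathcal P)$. Choose ellipses $(a_j,v_j)$ in $W_j$ with $\|v_j\|_1\ge\kappa(W_j)-1/j$. All their points lie within $\varepsilon_j+1/j\to0$ of the compact set $\mathcal P$. The points at $t=0,\pi/2,\pi$ determine $(a_j,v_j)$ linearly. Thus every subsequence has a further subsequence converging in $L_1$, and the limiting ellipse lies in $\mathcal P$. This proves the upper bound.

*Lower bound.* Let $f_t=a+e^{it}v+e^{-it}v^*$ be an ellipse in $\mathcal P$, where $v^*$ is the complex conjugate of $v$. By convexity, $a\in\mathcal P$. Since $2|v|\le a$, the expectation $E_{f_t}[C_n]$ of any criterion is a trigonometric polynomial in $t$ of degree at most $n$.

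Let $\xi=v^*/|v|$, with $\xi=0$ where $v=0$. For $\omega\in\{1,-i\}$, consider
$$\hat\theta=\omega\prod_{j=1}^n\xi(y_j),\qquad\gamma(y|\theta)=\tfrac12\{1+\mathrm{Re}(\theta\xi(y))\}.$$
For these two procedures, $2R_n-1$ gives the real and imaginary parts of $(\int\xi f_t)^m$. Suppose that both risks can be estimated with bias at most $b$ on $\mathcal P$. Then $(\int\xi f_t)^m$ is uniformly within $4b$ of a trigonometric polynomial of degree at most $n$. Its coefficient of $e^{imt}$ is $(\int\xi v)^m=\|v\|_1^m$. Therefore $b_n(\mathcal P)\ge\|v\|_1^m/4$, and taking the supremum over ellipses completes the proof. □
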